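# A Three-Halves Law for Late Edge Servers With Strongly Convex Costs and a Shared Minimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—In three-level edge learning, a cloud broadcasts a parameter and collects gradients from $n$ edge servers. The authors of CRACAU suggest that the cloud wait for only a proportion of the servers, at an unspecified cost in speed. We determine this cost, up to logarithmic factors, for exact gradients and sufficiently many servers. As in CRACAU, every edge cost is smooth and strongly convex with condition number $\kappa$, and all costs share a minimizer. In each round, an adaptive scheduler withholds up to $s=rn$ replies. We give a deterministic algorithm that reaches relative error $\varepsilon$ in $\tilde O((\sqrt\kappa+r^{3/2}\kappa)\log(1/\varepsilon))$ rounds. For $s\ge4\sqrt n\log_2\kappa$ and high dimension, we prove a lower bound that matches up to powers of $\log\kappa$. It holds for every randomized algorithm that broadcasts one parameter per round, even without faulty workers. In this regime, the accelerated rate survives up to a late fraction of about $\kappa^{-1/3}$ and no further.**

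***Index Terms*—Acceleration, Byzantine fault tolerance, edge computing, lower bounds, stragglers.**

## I. Introduction

Edge learning spreads training over devices, edge servers, and a cloud. In CRACAU, due to Du *et al.* [1], the cloud broadcasts a parameter and devices compute gradients. Each edge server filters the gradients of nearby devices, and the cloud adds up the results. The analysis assumes that the cost at *each* edge server is $L$-smooth and $\mu$-strongly convex, and that all costs share a minimizer. We write $\kappa=L/\mu$.

*Late edge servers:* A synchronous round lasts as long as its slowest server. Section IV-C of [1] therefore proposes to proceed once a proportion of the servers have replied. It notes that convergence would slow down, but does not say by how much.

With exact gradients, two benchmarks are immediate. If every server replies, Nesterov's method halves the error in about $\sqrt\kappa$ rounds. If at least one server replies, gradient descent does so in $O(\kappa)$ rounds. The difficulty between these extremes is that momentum accumulates over many rounds, while the set of replying servers keeps changing.

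*Contributions:* Suppose that a scheduler withholds up to $s=rn$ of the $n$ replies in each round.

1) For exact gradients and every $s<n$, we give an algorithm that reaches relative error $\varepsilon$ in
$$O\big((\sqrt\kappa\log^2\kappa+r^{3/2}\kappa\log^5\kappa)\log(1/\varepsilon)\big)$$
rounds (Theorem 1). It uses neither function values nor the identities of the servers.

2) For $s\ge4\sqrt n\log_2\kappa$, large $\kappa$, and high dimension, we show that every randomized algorithm with one broadcast parameter per round needs
$$\Omega\big((\sqrt\kappa+r^{3/2}\kappa)\log(1/\varepsilon)/\log^5\kappa\big)$$
rounds against an adaptive scheduler (Theorem 2).

For a given $r$, the condition on $s$ says that $n\ge16r^{-2}\log_2^2\kappa$. Where both theorems apply, and up to logarithmic factors, late replies cost nothing for $r\le\kappa^{-1/3}$, while plain gradient descent is optimal for constant $r$.

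Section II reviews earlier work, and Section III fixes the model. Sections IV and V describe and analyze the algorithm. Section VI proves the lower bound, and Section VII concludes.

## II. State of the Art

Table I lists the dependence on $\kappa$ of the closest guarantees. We are not aware of an earlier upper or lower bound with the exponent $3/2$.

**TABLE I. Closely related guarantees, with logarithms omitted**

| Source | Replies | Rounds |
|---|---|---|
| Analysis of CRACAU [1] | all, with noise and faulty workers | $\kappa^2$ at best |
| Accelerated gradient [2] | all | $\sqrt\kappa$ |
| Woodworth and Srebro [8] | $b$ i.i.d. samples, interpolation | $\sqrt\kappa+\kappa/b$ |
| DREAM [10] | one cost, fixed delay $\tau\ge1$ | $\tau\sqrt\kappa$ |
| Gradient descent | adversarial subset | $\kappa$ |
| Theorem 1 | adversarial subset | $\sqrt\kappa+r^{3/2}\kappa$ |

### A. Stragglers and Acceleration

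Karakus *et al.* [4] handle arbitrary straggler patterns by encoding the data. Liu *et al.* [5] study gradient descent with stragglers and Byzantine agents under redundancy of the costs. Gu *et al.* [6] reuse stale gradients of unavailable devices. Begunov and Tyurin [7] show that waiting for a subset of workers can be time-optimal for stochastic gradient descent.

Accelerated rates and lower bounds under interpolation are known for randomly sampled losses [8], [9]. Acceleration is also possible with a fixed delay [10], and with Byzantine workers when their fraction times a heterogeneity parameter is $O(\kappa^{-1/2})$ [11]. In our model, the replies are selected adversarially and delays are unbounded.

### B. Techniques Used Here

Projecting a fixed center onto accumulated cuts comes from level methods [12], particularly the accelerated versions of Lan [13] and Chen *et al.* [14]. We add capped cuts, which need no optimal values, and an analysis that follows each server across its missed rounds.

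The lower bound builds on the classical chain construction [2], [3]. Random rotations and flat regions handle randomized algorithms, as in [15]. We also use the standard probabilistic construction of dispersers [16]. The new ingredient is a multiscale penalty that is large at almost every server, although only a few servers can reveal coordinates far ahead in the chain.

## III. Preliminaries

### A. Cost Functions

Edge server $j\in[n]$ has a differentiable cost $Q_j:\mathbb R^d\to\mathbb R$. The following restate Assumptions 1–3 and 6 of [1].

*Assumption 1:* Every $Q_j$ is $L$-smooth and $\mu$-strongly convex. We take $\kappa=L/\mu\ge2$.

*Assumption 2:* All $Q_j$ have the same minimizer $\theta^*$.

Put $q_j=Q_j-Q_j(\theta^*)$. In Sections IV and V, we scale the costs so that $L=1$. For $g=\nabla Q_j(x)$, standard inequalities [2] give
$$\langle g,x-\theta^*\rangle\ge\max\{\|g\|^2,\ q_j(x),\ \|x-\theta^*\|^2/\kappa\},\qquad \|g\|^2\le2q_j(x).\tag{1}$$
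Smoothness and convexity at $x$ also give, for all $y,y'$,
$$q_j(y')\le q_j(y)+\langle g,y'-y\rangle+\tfrac12\|y'-x\|^2.\tag{2}$$

### B. Rounds With Late Servers

Fix an integer $0\le s<n$ and let $r=s/n$. A round has three steps.

1) The cloud broadcasts one parameter $x$, called the query.
2) A scheduler, which knows the costs and all queries so far, selects $S\subseteq[n]$ with $|S|\ge n-s$.
3) The cloud receives $(j,\nabla Q_j(x))$ for $j\in S$. The other replies are discarded.

The cloud knows $n,s,L,\mu$, a point $\theta^0$, and a bound $R\ge\|\theta^0-\theta^*\|$. An output has *relative error* $\varepsilon$ if it lies within $\varepsilon R$ of $\theta^*$.

### C. Faulty Workers

We consider the noiseless case $\sigma=0$ of [1]. Fault-free workers at server $j$ then send the same vector $\nabla Q_j(x)$. If they form a majority, as they do under the fault bound of [1], the server recovers this vector by voting. Our algorithm therefore tolerates any local Byzantine minority. Our lower bound uses no faulty workers and no noise, so it also applies when these are allowed.

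## IV. Proposed Algorithm: BCP

### A. BCP: Description

BCP (broadcast–cut–project) turns a point within $R$ of $\theta^*$ into a point within $R/2$. Table II gives its parameters. For $r=0$, we take $A=\sqrt\kappa$.

**TABLE II. Parameters of BCP**

| Symbol | Value | Role |
|---|---|---|
| $K$ | $\lceil2\log_2\kappa\rceil+8$ | number of levels |
| $A$ | $\min\{\sqrt\kappa,\ (2^{14}K^2r)^{-3/2}\}$ | speedup |
| $v$ | $R^2/(64\kappa)$ | smallest margin |
| $v_k,\ \beta_k$ | $2^{K-k}v,\ \ k/(2K)$ | margin and quota at level $k$ |
| $\rho$ | $A\sqrt v$ | radius of a phase |
| $\alpha$ | $1/(4A)$ | averaging weight |
| $M$ | $\lceil64K/\alpha\rceil$ | step limit of a level |

If $A<1$, BCP performs $\lceil2\kappa\rceil$ updates $\theta\leftarrow\theta-g$, each with any one received gradient. Otherwise, it runs $\lceil R^2/\rho^2\rceil$ *phases*. Each phase updates a center $c$, which is initially $\theta^0$. The last center is the output.

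Suppose that query $x$ returns the gradients $(g_j)_{j\in S}$. Its *level-$k$ cut* is the closed convex set of points $w$ satisfying
$$\langle g_j,x-w\rangle\ge\|g_j\|^2\quad\text{for all }j\in S,\tag{3}$$
$$\sum_{j\in S}\min\{\langle g_j,x-w\rangle,\ v_k\}\ge n\beta_kv_k.\tag{4}$$
By (1), $\theta^*$ always satisfies (3). Constraint (4) expresses a guess that many servers have excess cost at least $v_k$ at $x$.

For a closed convex set $C$ with $\operatorname{dist}(c,C)>\rho$, let $\operatorname{Move}(c,C)$ be the point at distance $\rho$ from $c$ toward its projection onto $C$. For $C=\emptyset$, the distance is infinite and $\operatorname{Move}(c,C)=c$.

**Algorithm 1: One phase of BCP with center $c$**

```
y ← c;  z ← c
for level k = 1, ..., K do
    C_k ← R^d
    loop
        ▷ Broadcast
        x ← (y + αz)/(1 + α);  query x
        ▷ Cut
        C_k ← C_k ∩ (level-k cut of x)
        if dist(c, C_k) > ρ then exit the loop      ▷ level k closes
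        ▷ Project (this round counts as a "step")
        z ← projection of c onto C_k
        y ← (y + αz)/(1 + α)
        if level k has made M steps then return Move(c, C_{k-1})
return Move(c, C_K)
```

Lemma 1 shows that level 1 makes no step, so $C_0$ is never needed.

### B. Properties

*1) Cost:* A phase uses at most $KM$ rounds. Each projection is a convex quadratic program, with one auxiliary variable for each minimum in (4).

*2) Locality:* The points $x,y,z$ stay within $\rho$ of $c$, and $\rho\le R/8$.

*3) Intuition for the exponent:* Ignore logarithmic factors. A typical server misses a fraction $r$ of the steps. Projections onto shrinking sets obey a Pythagorean inequality, so $z$ moves by only about $\sqrt r\rho$ during one of its absences. The resulting displacement of the average $y$ is about $r^{3/2}\rho$, which is harmless if it is below $\sqrt v$. This permits a speedup $\rho/\sqrt v$ of about $r^{-3/2}$.

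## V. Convergence Proof

### A. Parameter Bounds

Until Theorem 1, assume $A\ge1$. Table II then gives
$$K^2r\le2^{-14},\qquad \alpha\le\tfrac14,\qquad \alpha\rho=\tfrac14\sqrt v,\qquad 64K\le\alpha M\le65K.\tag{5}$$

*Lemma 1:* Level 1 closes in its first round. If level $K$ closes and $\|c-\theta^*\|\ge R/4$, then $\theta^*\in C_K$.

*Proof:* Let $w$ satisfy (3) and $\|w-c\|\le\rho$. Then $\|g_j\|^2\le\langle g_j,x-w\rangle\le2\rho\|g_j\|$, so $\langle g_j,x-w\rangle\le4\rho^2\le4\kappa v$. Since $2^{K/2}\ge16\kappa$ and $2^{K/2}>K$, we have $\beta_1v_1=2^Kv/(4K)>4\kappa v$. Thus $w$ violates (4) at level 1.

If $\|c-\theta^*\|\ge R/4$, every query is at distance at least $R/8$ from $\theta^*$. By (1), $\langle g_j,x-\theta^*\rangle\ge v=v_K$. As $|S|\ge n/2=n\beta_K$, the point $\theta^*$ lies in every level-$K$ cut. ∎

### B. Convergence Analysis

The main lemma says that a long run at one level confirms the guesses made at the previous level.

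*Lemma 2:* If level $k+1$ makes $M$ steps, then $\theta^*\in C_k$.

*Proof:* Number the steps of levels $k$ and $k+1$ consecutively as $1,\dots,T$, where $T<2M$. The round that closes level $k$ is not a step and changes neither $y$ nor $z$. Let $(y_0,z_0)$ be the state when level $k$ starts. Step $t$ has reply set $S_t$, projection $z_t$, and
$$x_t=\frac{y_{t-1}+\alpha z_{t-1}}{1+\alpha},\qquad y_t=\frac{y_{t-1}+\alpha z_t}{1+\alpha}.$$
For $j\in S_t$, put $m_{j,t}=\langle\nabla Q_j(x_t),x_t-z_t\rangle$. By (3), $m_{j,t}\ge\|\nabla Q_j(x_t)\|^2$.

*Part A: Most servers miss little movement.* Set $\Delta_t=4\rho^2$ if $t$ is the first step of its level. Otherwise, set $\Delta_t=\|z_t-c\|^2-\|z_{t-1}-c\|^2$.

If $u<t$ are steps of the same level, then $z_t$ belongs to the convex set onto which $c$ was projected at step $u$. Hence $\|z_t-z_u\|^2\le\|z_t-c\|^2-\|z_u-c\|^2$. In all other cases, $\|z_t-z_u\|\le2\rho$. Therefore, all $\Delta_t$ are nonnegative, and for $0\le u<t\le T$,
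$$\|z_t-z_u\|^2\le\sum_{i=u+1}^t\Delta_i,\qquad \sum_{i=1}^T\Delta_i\le10\rho^2.\tag{6}$$
In particular, $e_t=\|y_t-x_t\|\le\alpha\|z_t-z_{t-1}\|$ satisfies
$$\sum_te_t^2\le10\alpha^2\rho^2\le v.\tag{7}$$

Let $\ell_j$ count the steps missed by server $j$. Let $V_j$ be the sum of $\Delta_{u+1}$ over its missed steps $u<T$. Then $\sum_j\ell_j\le2sM$ and $\sum_jV_j\le10s\rho^2$. Call $j$ *regular* if
$$\ell_j\le32KrM\quad\text{and}\quad V_j\le160Kr\rho^2.$$
By Markov's inequality, at most $n/(8K)$ servers are irregular. For regular $j$, (5) and the definition of $A$ give
$$\alpha(1+\ell_j)\le\tfrac14+2080K^2r\le\tfrac12,\tag{8}$$
$$\alpha\ell_j\sqrt{V_j}\le2^{15}K^{5/2}r^{3/2}A\sqrt v\le\tfrac18\sqrt v.\tag{9}$$

*Part B: Descent across an absence.* Let $j$ be regular. Suppose that $0\le t'<t$, that $j\in S_t$, and that $j$ misses all steps strictly between $t'$ and $t$. Put $\pi=(1+\alpha)^{-(t-t')}$. By (8), $\pi\ge1/2$, so $\alpha\le(1-\pi)/\pi\le1$. Unrolling the recursion for $y$ gives
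$$\pi(y_t-y_{t'})=(1-\pi)(z_t-y_t)+\xi_t,\qquad \xi_t=\sum_{u=t'+1}^{t-1}\frac{\alpha\,(z_u-z_t)}{(1+\alpha)^{t-u+1}}.$$
By (6), $\|\xi_t\|\le\alpha(t-t'-1)\sqrt{V_j}$. For $g=\nabla Q_j(x_t)$, we also have
$$\langle g,z_t-y_t\rangle\le-m_{j,t}+\|g\|e_t\le-\tfrac12m_{j,t}+\tfrac12e_t^2.$$
Substituting into (2) yields
$$q_j(y_t)\le q_j(y_{t'})-\tfrac\alpha2m_{j,t}+e_t^2+2\|g\|\,\|\xi_t\|.\tag{10}$$

*Part C: Small excess cost forces small later margins.* Fix any query $x$ of level $k$, possibly the closing one. Let $(y_{t_0},z_{t_0})$ be the state from which it was formed. Consider a regular server with $q_j(x)<v_k$. Since $\|x-y_{t_0}\|\le2\alpha\rho=\sqrt v/2$, smoothness and (1) give
$$q_j(y_{t_0})\le v_k+\tfrac12\sqrt{2v_kv}+\tfrac18v\le2v_k.$$

Let $t_1<t_2<\cdots$ be the steps after $t_0$ at which $j$ replies, and let $\bar q=\max_{i\ge0}q_j(y_{t_i})$. At each of these steps, (1) and (7) imply
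$$\|\nabla Q_j(x_t)\|\le\|\nabla Q_j(y_t)\|+e_t\le\sqrt{2\bar q}+\sqrt v.$$
Apply (10) to consecutive pairs in $t_0,t_1,\dots$. By (9), the corresponding norms $\|\xi_t\|$ sum to at most $\sqrt v/8$. For every $i$, summation gives
$$q_j(y_{t_i})+\frac\alpha2\sum_{l=1}^im_{j,t_l}\le2v_k+v+\frac{\sqrt v}{4}\big(\sqrt{2\bar q}+\sqrt v\big)\le\frac72v_k+\frac{\bar q}8.$$
Thus $\bar q\le4v_k$. Since $q_j\ge0$, it follows that
$$\sum_{l\ge1}m_{j,t_l}\le\frac{8v_k}\alpha\le\frac{Mv_{k+1}}{4K}.\tag{11}$$

*Conclusion:* Let $n_x$ count the servers with $q_j(x)\ge v_k$. Sum (4), with $w=z_t$, over the $M$ steps of level $k+1$. Each server considered in Part C contributes at most the right side of (11). Every other server contributes at most $Mv_{k+1}$. Therefore,
$$n\beta_{k+1}\le\frac n{4K}+\frac n{8K}+n_x.$$
As $s\le n/(8K)$, we obtain $n_x-s\ge n\beta_k$. So at least $n\beta_k$ servers that replied at $x$ have $q_j(x)\ge v_k$. By (1), $\theta^*$ lies in the level-$k$ cut of $x$. This holds for every query of level $k$. ∎

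### C. Convergence of BCP

**Theorem 1:** Under Assumptions 1 and 2, with exact gradients, let $s<n$ and $0<\varepsilon\le1/2$. In every dimension and against every scheduler, repeated application of BCP reaches relative error $\varepsilon$ in
$$O\big((\sqrt\kappa\log^2\kappa+r^{3/2}\kappa\log^5\kappa)\log(1/\varepsilon)\big)$$
rounds.

*Proof:* It suffices to analyze one halving of $R$.

Suppose that $A<1$. By (1), each gradient update multiplies the squared distance to $\theta^*$ by at most $1-1/\kappa$. Hence $\lceil2\kappa\rceil$ updates suffice. In this case, $\kappa\le2^{21}K^3r^{3/2}\kappa$, as required.

Suppose that $A\ge1$, and consider a phase with $\|c-\theta^*\|\ge R/4$. By Lemmas 1 and 2, it returns $c'=\operatorname{Move}(c,C)$ for a convex set $C\ni\theta^*$ at distance greater than $\rho$. Write $c'=c+\rho e$. The projection inequality gives $\langle e,\theta^*-c\rangle\ge\rho$, and so
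$$\|c'-\theta^*\|^2\le\|c-\theta^*\|^2-\rho^2.$$
Within $\lceil R^2/\rho^2\rceil$ phases, the distance thus falls below $R/4$. No phase moves the center by more than $\rho$, so the distance then stays below $R/4+\rho<R/2$.

There are $O(\kappa/A^2)$ phases, each with $KM=O(K^2A)$ rounds at most. The total is $O(K^2\kappa/A)=O(K^2\sqrt\kappa+K^5r^{3/2}\kappa)$. ∎

## VI. Lower Bound

We hide the minimizer along a chain of $N=2^h$ orthogonal directions. The scheduler will release one new direction per round. Every delivered gradient must be consistent with strong convexity around the hidden minimizer. We therefore need a penalty that is large at almost every server, whatever the query.

### A. Assigning Windows to Servers

A *window* is a dyadic subinterval of $[N]$ of length at least 2. There are $N-1$ windows, and each index lies in $h$ of them. For $x\in\mathbb R^N$, let $P_Wx$ be the restriction of $x$ to $W$ with its mean subtracted. Put $x_0=1$ and $D(x)=\sum_{i=1}^N(x_i-x_{i-1})^2$.

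*Lemma 3:* Let $b\ge1$ be an integer and $\gamma^2=1/(512b^3)$. If $x_N\le1/2$ and $D(x)<\gamma^2$, then at least $b^2$ windows satisfy $\|P_Wx\|\ge\gamma$.

*Proof:* Interpolate $x$ linearly on $[0,N]$, and let $\zeta=1/(16b^2)$. Consider the bands of values
$$[1-2k\zeta,\ 1-(2k-1)\zeta],\qquad k=1,\dots,4b^2.$$
The *crossing* of a band ends when the path first reaches its bottom, and starts at the last earlier visit to its top. The path stays in the band during the crossing. Different crossings are disjoint and occur in order.

By Cauchy–Schwarz, a crossing shorter than $b$ contributes more than $\zeta^2/b$ to $D(x)$. There are fewer than $\gamma^2b/\zeta^2=b^2/2$ such crossings. Hence we can select $2b^2$ crossings that each contain at least $b$ indices in $[N]$. Group them into $b^2$ consecutive pairs.

For each pair, let $I$ be the interval spanned by its indices and let $W$ be the smallest window containing $I$. Then $I$ contains the two middle indices of $W$. The intervals $I$ are disjoint, so these windows are distinct. Each contains $b$ disjoint pairs of coordinates whose values differ by at least $\zeta$. Thus $\|P_Wx\|^2\ge b\zeta^2/2=\gamma^2$. ∎

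A *design of strength* $\gamma\in(0,1]$ gives each server $j$ a set $\mathcal W_j$ of windows, which it *owns*, with two properties.

- **(D1)** For each index, at most $s/2$ servers own a window containing it.
- **(D2)** If $x_N\le1/2$ and $D(x)<\gamma^2$, then all but at most $s/2$ servers own a window with $\|P_Wx\|\ge\gamma$.

*Lemma 4:* There is always a design with $\gamma^2=1/(4N)$. If $s\ge4h\sqrt n$, there is also one with
$$\gamma^2=\frac1{512b^3},\qquad b=\Big\lceil\sqrt{16hr^{-1}\ln(e/r)}\Big\rceil.$$

*Proof:* For the first claim, assign no windows. Cauchy–Schwarz gives $D(x)\ge1/(4N)$ whenever $x_N\le1/2$.

For the second, let each window draw $\lfloor s/(2h)\rfloor\ge s/(4h)$ owners independently and uniformly, with replacement. This ensures (D1). Fix $b^2$ windows and $\lceil s/2\rceil$ servers. The probability that none of these servers owns any of these windows is at most
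$$\exp\Big(-\frac{b^2rs}{8h}\Big)\le e^{-hb^2}(e/r)^{-s}.$$
Here, we split the exponent in half and used $rs/(16h)\ge h$ and the choice of $b$. There are at most $2^{hb^2}(e/r)^s$ choices of windows and servers. By a union bound, some assignment lets every $b^2$ windows cover all but at most $s/2$ servers. Lemma 3 gives (D2). ∎

### B. Constructing the Costs

Let $\psi_w(t)$ equal $0$ for $t\le0$, equal $t^2/(2w)$ for $0\le t\le w$, and equal $t-w/2$ for $t\ge w$. Define the smoothed maximum $\operatorname{smax}_w(f,g)=g+\psi_w(f-g)$.

*Lemma 5:* Let $f,g$ be $\mu_0$-strongly convex and $L_0$-smooth. Suppose that $\|\nabla f-\nabla g\|^2\le\Gamma w$ wherever $0\le f-g\le w$. Then $\operatorname{smax}_w(f,g)$ is $\mu_0$-strongly convex and $(L_0+\Gamma)$-smooth.

*Proof:* Restrict to a line with unit speed. The derivative of the smoothed maximum is locally Lipschitz. Almost everywhere, the second derivative is a convex combination of $f''$ and $g''$, plus $(f'-g')^2/w$ where $0<f-g<w$. It therefore lies in $[\mu_0,L_0+\Gamma]$. ∎

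Fix a design of strength $\gamma$, and set
$$\delta=\frac\gamma{2\sqrt N},\qquad B=\frac{\gamma^2}{32},\qquad \mu_0=\frac BN,\qquad \Lambda=9(h+5).$$
Define
$$F_j(x)=\frac12\sum_{i=1}^N\big(|x_i-x_{i-1}|-\delta\big)_+^2+\frac12\sum_{W\in\mathcal W_j}\big(\|P_Wx\|-\delta\big)_+^2.\tag{12}$$
Each term is half the squared distance from an affine image of $x$ to a ball. The difference operator has squared norm at most 4, and windows of equal length are disjoint. Hence $F_j$ is convex and $(h+4)$-smooth.

If $D(x)\ge\gamma^2$, the first part of (12) is at least $(\gamma-\delta\sqrt N)^2/2=4B$. An owned window with $\|P_Wx\|\ge\gamma$ also contributes at least $4B$. So (D2) gives
$$x_N\le\tfrac12\ \Longrightarrow\ F_j(x)\ge4B\ \text{ for all but at most $s/2$ servers.}\tag{13}$$

Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$, and put $a=\sum_iu_i$, so that $\|a\|=\sqrt N$. Define
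$$f_j(\theta)=F_j(U^\top\theta)+\mu_0\|\theta\|^2,$$
$$f_{\rm in}(\theta)=\tfrac{\mu_0}2\|\theta-a\|^2+2B,\qquad f_{\rm out}(\theta)=2\Lambda(\|\theta\|^2-2N)+2B,$$
$$H_j=\operatorname{smax}_B(f_j,f_{\rm in}),\qquad G_j^U=\operatorname{smax}_{4\Lambda N}(f_{\rm out},H_j).$$

*Lemma 6:* The function $G_j^U$ is $\mu_0$-strongly convex and $68\Lambda$-smooth. Moreover:

a) $G_j^U=f_{\rm out}-2\Lambda N$ where $\|\theta\|\ge3\sqrt N$.

b) $G_j^U=f_{\rm in}$ where $\|\theta-a\|\le\delta/2$.

c) Where $F_j(U^\top\theta)\ge4B$, its value and gradient equal those of $\operatorname{smax}_{4\Lambda N}(f_{\rm out},f_j-B/2)$.

*Proof:* We have $f_j-f_{\rm in}=E_j-3B$, where
$$E_j(\theta)=F_j(U^\top\theta)+\tfrac{\mu_0}2\|\theta+a\|^2.$$
If $F_j\ge4B$, then $f_j-f_{\rm in}\ge B$, which proves c).

The function $E_j$ is nonnegative and $(h+5)$-smooth. Thus $\|\nabla E_j\|^2\le8(h+5)B$ wherever $E_j\le4B$. By Lemma 5, $H_j$ is $\mu_0$-strongly convex and $\Lambda$-smooth.

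If $\|\theta-a\|\le\delta/2$, then $F_j=0$. Since $\delta/2\le\sqrt N/4$, we also have $E_j<3B$ and $\|\theta\|^2<2N$. Hence $H_j=f_{\rm in}\ge f_{\rm out}$ there, which proves b).

In particular, $H_j$ has minimum $2B$ at $a$, so $H_j\le2B+\Lambda(\|\theta\|^2+N)$. This gives $f_{\rm out}-H_j\ge\Lambda(\|\theta\|^2-5N)$, which proves a). It also confines the transition region of the outer maximum to $\|\theta\|\le3\sqrt N$. In that ball, $\|\nabla f_{\rm out}-\nabla H_j\|\le16\Lambda\sqrt N$. Lemma 5 applies with $L_0=4\Lambda$ and $\Gamma=64\Lambda$. ∎

*Nesting:* To obtain the dependence on $\varepsilon$, we place $p$ copies inside one another. Take matrices $U_1,\dots,U_p$ as above, with column sums $a_1,\dots,a_p$. Put
$$\varrho_1=\frac\delta2,\qquad \varrho_0=\frac{\mu_0\varrho_1}{8\Lambda-\mu_0},\qquad \lambda=\frac{\varrho_0}{3\sqrt N}.$$
Let $Q_j^{(p)}=G_j^{U_p}$. For $k<p$, define $Q_j^{(k)}$ according to the distance $\varrho=\|\theta-a_k\|$.

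1) For $\varrho\ge\varrho_1$, use $G_j^{U_k}$.
2) For $\varrho_0\le\varrho\le\varrho_1$, use a radial function with derivative $\mu_0(\varrho+\varrho_1)/2$.
3) For $\varrho\le\varrho_0$, use $\lambda^2Q_j^{(k+1)}((\theta-a_k)/\lambda)$.

Add constants to the last two pieces to make the function continuous. By Lemma 6a) and b), these constants do not depend on $j$ or on the matrices, and the gradients agree on both spheres. The Hessian of the radial piece has eigenvalues in $[\mu_0/2,4\Lambda]$. A line crosses only finitely many pieces, so the curvature bounds hold globally.

Consequently, the costs $Q_j=Q_j^{(1)}$ are $(\mu_0/2)$-strongly convex and $68\Lambda$-smooth. Their condition number is at most
$$\kappa_0=136\Lambda/\mu_0=\Theta(hN/\gamma^2).\tag{14}$$
With $c_k=\sum_{i<k}\lambda^{i-1}a_i$, their common minimizer is $\theta^*=c_{p+1}$. Finally,
$$\frac12\ge\lambda\ge\frac{\mu_0}{96\Lambda}\cdot\frac\gamma N\ge\kappa_0^{-2}.\tag{15}$$
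We may therefore start from $\theta^0=0$ with $R=2\sqrt N$.

### C. The Scheduler

*Lemma 7:* Let $\eta=\delta/(9N)$ and $d\ge N+10pN^2/\eta^2$. Draw $U_1,\dots,U_p$ independently and uniformly. There is a scheduler against which any algorithm using fewer than $pN/2$ rounds outputs a point farther than $\lambda^{p-1}R/4$ from $\theta^*$, with probability at least $9/10$. This holds even if replies include function values.

*Proof:* Pad the execution with extra queries, and regard the output as query number $pN/2$. Split the rounds into $p$ stages of $N/2$ rounds each. Consider round $t$ of stage $k$, with query $\theta$. Write $\vartheta=(\theta-c_k)/\lambda^{k-1}$, let $u_1,\dots,u_N$ be the columns of $U_k$, and put $x=U_k^\top\vartheta$.

*Part A: A simulated execution.* If $\|\vartheta\|\ge3\sqrt N$, deliver all true replies. By construction, they depend only on $U_1,\dots,U_{k-1}$.

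Otherwise, let $F_j^t$ retain from (12) only the differences with $i\le t$ and the windows inside $[1,t-1]$. Withhold every server that owns a window containing $t$ or has $F_j^t(x)<4B$. For the other servers, reply according to Lemma 6c), with $F_j^t$ in place of $F_j$ and with the scaling and additive constant of copy $k$. The simulation is allowed to withhold more than $s$ servers.

In this execution, the current query is determined by the algorithm's random seed, $U_1,\dots,U_{k-1}$, and $u_1,\dots,u_{t-1}$. Given these, each $u_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $d-N$. Call the query *blind* if
$$|\langle u_i,\vartheta\rangle|\le\eta\|\vartheta\|\quad\text{for all }i\ge t.$$
Apply Markov's inequality to the squared inner products and take a union bound. All queries are blind except with probability at most $pN^2/(\eta^2(d-N))\le1/10$.

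*Part B: The real execution.* The real scheduler withholds the set just described if its size is at most $s$. Otherwise, it withholds nobody. We show that the two executions agree as long as the queries are blind. Only the case $\|\vartheta\|<3\sqrt N$ needs an argument.

In this case, $|x_i|<\delta/(3\sqrt N)\le1/6$ for all $i\ge t$. As $t\le N/2$,
$$\|\vartheta-a_k\|^2\ge\frac N2\Big(\frac56\Big)^2>\frac N4.\tag{16}$$
The query thus lies in the region where the cost is the scaled copy of $G_j^{U_k}$.

All differences with $i>t$ and all windows inside $[t+1,N]$ contribute zero to (12) in a neighborhood of $x$. So $F_j=F_j^t$ near $x$, unless $j$ owns a window containing $t$. By (D1) and (13), at most $s$ servers are withheld. By Lemma 6c), all remaining replies are the true ones.

*Conclusion:* With probability at least $9/10$, the executions coincide and the output is blind. It then satisfies $\|\vartheta-a_p\|>\sqrt N/2$, either by (16) or because $\|\vartheta\|\ge3\sqrt N$. Multiplying by $\lambda^{p-1}$ proves the claim. ∎

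### D. The Round Complexity

**Theorem 2:** There are absolute constants $c,\kappa_1>0$ with the following property. Let $\kappa\ge\kappa_1$, $0<\varepsilon\le1/4$, and $4\sqrt n\log_2\kappa\le s<n$. Then there is a dimension $d\le\kappa^{O(1)}\log(1/\varepsilon)$ in which the following holds. For every randomized algorithm in the model of Section III-B that uses fewer than
$$c\,\frac{(\sqrt\kappa+r^{3/2}\kappa)\log(1/\varepsilon)}{\log^5\kappa}$$
rounds, there are costs satisfying Assumptions 1 and 2, and a scheduler, for which it fails to reach relative error $\varepsilon$ with probability at least $9/10$. This holds with exact gradients, exact function values, and no faulty workers.

*Proof:* Use the first design of Lemma 4 if $r<\kappa^{-1/3}$, and the second otherwise. Take the largest $N=2^h$ for which (14) gives $\kappa_0\le\kappa$. Such an $h\ge1$ exists for large $\kappa$. It satisfies $h\le\log_2\kappa$, so Lemma 4 applies.

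In the first case, $\kappa_0=O(hN^2)$. Maximality gives $N=\Omega(\sqrt{\kappa/\log\kappa})$, and here $\sqrt\kappa\ge r^{3/2}\kappa$.

In the second case, $\kappa_0=O(hNb^3)=O(Nr^{-3/2}\log^4\kappa)$. Maximality gives $N=\Omega(r^{3/2}\kappa/\log^4\kappa)$, and here $r^{3/2}\kappa\ge\sqrt\kappa$.

Thus $N=\Omega((\sqrt\kappa+r^{3/2}\kappa)/\log^4\kappa)$ in both cases. Multiply the costs by $L/(68\Lambda)$ to obtain the prescribed constants, and take
$$p=1+\Big\lfloor\frac{\ln(1/(4\varepsilon))}{2\ln\kappa}\Big\rfloor=\Omega\Big(\frac{\log(1/\varepsilon)}{\log\kappa}\Big).$$
By (15), $\lambda^{p-1}/4\ge\varepsilon$. Lemma 7 gives the claimed number of rounds and dimension. Averaging over $U_1,\dots,U_p$ yields a fixed instance with the same failure probability. ∎

## VII. Conclusion

We studied the proposal of [1] to stop waiting for a fraction $r$ of the edge servers, under the cost assumptions of that paper. With exact gradients, $s\ge4\sqrt n\log_2\kappa$, and high dimension, the optimal number of rounds is $(\sqrt\kappa+r^{3/2}\kappa)\log(1/\varepsilon)$, up to powers of $\log\kappa$. The lower bound applies to every update rule at the cloud, whatever its memory or computing power.

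It does rely on the common broadcast. A cloud that could send a different parameter to each server could run a separate accelerated method for each one.

Three questions remain open here: 1) the optimal rate for fewer late servers than Theorem 2 requires; 2) the effect of gradient noise on the upper bound; and 3) the exact logarithmic factors. The constants in BCP are large, and we have not evaluated it experimentally.
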